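\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathfrak K}
\newcommand{\eps}{\varepsilon}

\title{On zero-sum stochastic difference games with unknown transition probabilities:\\ A convexified Riccati equation and the threshold for learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an infinite-horizon zero-sum linear quadratic difference game with Markov switching and finitely valued multiplicative noise. The maximizer knows the transition probabilities, while the minimizer knows only a family that contains them. The minimizer observes the modes, the past noise and the current move of the opponent, and the weights are uniformly positive in the state and in the minimizer's input. For an arbitrary, possibly time-varying, family we give a necessary and sufficient condition for one strategy to keep all payoffs bounded with a strict margin. The condition is the boundedness of a convexified game Riccati equation, which also yields the value of the game. We then determine when learning is possible, for time-invariant data and chains with a common irreducible graph and transition probabilities bounded below on it. Let the maximizer's moves be bounded by $e^{\kappa t}$, and let $\mathcal I_*$ be the least Chernoff radius of a subfamily that violates the first condition. One strategy keeps all payoffs bounded with a strict margin if the family is stabilizable and $2\kappa<\mathcal I_*$. No strategy does so if the family is not stabilizable or $2\kappa>\mathcal I_*$.
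\end{abstract}

\noindent\textbf{Keywords:} Stochastic Riccati equations - zero-sum dynamic games - incomplete information - Markov jump systems - Chernoff information.

\section{Introduction}

This paper deals with the zero-sum linear quadratic (LQ) difference game for a system with Markov switching and multiplicative noise, when the minimizing player does not know the law of the switching. The game with complete information was treated by Aberkane and Dragan \cite{AD}, building on the sign definite theory of \cite{DMS}. They gave conditions under which the associated sign indefinite Riccati equation has a bounded and stabilizing solution, proved that this solution is unique, and obtained equilibrium strategies from it. The solution depends on the whole sequence of transition matrices, including its future, and these matrices are seldom known.

Two lines of work address this difficulty. Robust designs fix the structure of the controller and impose matrix inequalities for all matrices in a given set \cite{Ab,ZB}. Related exact tests for a given system are in \cite{LS}, and the one-player problem is studied in \cite{ZAD}. Learning designs estimate the model from data and give guarantees that hold with high probability \cite{SSP,Sat}; see \cite{WSM} for a game with unknown dynamics. To our knowledge, two basic questions have remained open. What is the best performance over \emph{all} causal strategies? Does learning work against an opponent who knows the true law? The second question is delicate, because such an opponent can wait for a rare and misleading run of modes and then make a very large move. We answer both questions under assumptions \textbf{H1)}--\textbf{H3)} below.

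\begin{itemize}
\item \textbf{Existence:} For any family of nonhomogeneous chains, one strategy serves the whole family if and only if a convexified form of the Riccati recursion of \cite{AD} stays bounded (Theorem \ref{T1}). It is enough to check this on windows of an explicit finite length. The recursion also gives the value of the game. For a stabilizable finite family of homogeneous chains, or a stabilizable polytope with arbitrary time variation, the optimal attenuation level over all strategies is computable from rational time-invariant data (Corollary \ref{C1}).
\item \textbf{The price of a wrong guess:} Suppose that the family is stabilizable. Let the minimizer guess at each time, by any rule, one of finitely many subfamilies that pass the above test. Then there is a strategy that pays only for the initial state and for the energy spent by the opponent while the guess is wrong (Theorem \ref{T2}). Changing between correct guesses is free.
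\item \textbf{The learning threshold:} For time-invariant data and chains with a common irreducible graph, we find the exact exponential rate of the opponent's amplitude at which learning fails (Theorem \ref{T3}). Consider in particular a stabilizable compact family of distinct chains whose Riccati equations have suitable stabilizing solutions. Against a slowly growing opponent, one strategy attains the attenuation levels of all these games, up to an additive constant. Against a fast growing opponent, the observations made before an attack are of no help (Corollary \ref{C2}).
\end{itemize}

Several ideas come from earlier work. Splitting of beliefs and concavification are due to Aumann and Maschler \cite{AM}, and guaranteed vector payoffs to Blackwell \cite{Bl}. Recursive and dynamic versions appear in \cite{DM,Re,Ca,Gh}. The closest result in control is that of Rantzer \cite{Ra}, whose Riccati inequalities are sufficient for a gain bound over a finite set of deterministic systems. Our main tool is to join solutions of different Riccati equations by harmonic means whose weights change little on average. It rests on the variational formula for parallel sums \cite{AnD}, which also underlies composite Lyapunov functions \cite{HL}. The probability estimates are those of Chernoff \cite{Ch} and of the method of types \cite{Cs}.

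Our assumptions on the noise and on the weights are stronger than those of \cite{AD}. The critical rate itself is left undecided. Strategies are obtained by a compactness argument, and we make no claim of computational efficiency.

Section 2 sets up the problem. Section 3 contains the existence conditions, Section 4 the price of a wrong guess, and Section 5 the learning threshold.

\medskip
\noindent\textbf{Notations.} $\mathfrak N=\{1,\dots,N\}$. Inequalities between symmetric matrices are in the semidefinite order, and $\|\cdot\|$ is the operator norm. We write $z=(x,u_1,u_2)\in\R^n\times\R^{m_1}\times\R^{m_2}$, and $\Delta$ is the symmetric matrix with $z^\top\Delta z=|u_1|^2$. A \emph{mass} on a set $S$ is a finitely supported function $\pi:S\to[0,\infty)$. We put $\pi(S')=\sum_{k\in S'}\pi(k)$ and $|\pi|=\pi(S)$.

\section{Problem setting}

\subsection{Model description}

Consider the system
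\begin{equation}\label{sys}
x(t+1)=A_0(t,\theta_t)x(t)+B_0(t,\theta_t)u(t)+\sum_{\ell=1}^r w_\ell(t)\big(A_\ell(t,\theta_t)x(t)+B_\ell(t,\theta_t)u(t)\big),
\end{equation}
with $\theta_t\in\mathfrak N$ and $u=(u_1,u_2)$. We abbreviate it as $x(t+1)=G(t,\theta_t,w_t)z(t)$. Player 1 chooses $u_1$ and maximizes. Player 2 chooses $u_2$ and minimizes.

Let $\K$ be an arbitrary set of \emph{types}. A type $k$ specifies the transition matrices $P^k_t=(p^k_t(i,j))$ of the Markov chain $\{\theta_t\}$ and symmetric weight matrices $Q^k(t,i)$. Player 1 knows the type and player 2 does not. The following two assumptions hold throughout.
\begin{itemize}
\item[\textbf{H1)}] The vectors $w_t$ are independent of each other and of the chain. They have a common known law $\nu$ with finite support, zero mean and identity covariance. The case $r=0$ is allowed. There is $g\ge1$ with $\|G(t,i,w)\|^2\le g$ for all $t$, $i$ and all $w$ in the support of $\nu$.
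\item[\textbf{H2)}] There are $\mu,\rho>0$ such that, for all $k,t,i$, we have $\|Q^k(t,i)\|\le\mu$, and $z^\top Q^k(t,i)z\ge\rho|z|^2$ whenever $u_1=0$.
\end{itemize}

Fix initial data $(t_0,i_0,x_0)$ and let $h_t=(\theta_{t_0},w_{t_0},\dots,w_{t-1},\theta_t)$. A process is \emph{adapted} if its value at time $t$ is a function of $h_t$. An \emph{attack} is an adapted process $u_1$ that vanishes after some deterministic time. A \emph{strategy} $\sigma$ of player 2 is any sequence of functions
\[
u_2(t)=\sigma_t\big(h_t,u_1(t_0),\dots,u_1(t)\big).
\]
This is the full information pattern of \cite{AD}, with arbitrary memory and nonlinearity. For $\eps\ge0$ put
\[
J^k_\eps(u_1,\sigma)=\E^k\sum_{t\ge t_0}z(t)^\top\big(Q^k(t,\theta_t)+\eps I\big)z(t)\in(-\infty,+\infty].
\]

\begin{definition}\label{D1}
Let $S\subset\K$.
\begin{itemize}
\item[a)] $S$ is \emph{solvable} if there are $\eps,c>0$ such that, for all initial data, some strategy satisfies $J^k_\eps(u_1,\sigma)\le c|x_0|^2$ for all $k\in S$ and all attacks.
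\item[b)] $S$ is \emph{stabilizable} if there is $c_0\ge 1$ such that, for all initial data and $u_1=0$, some adapted $u_2$ satisfies $\E^k\sum_{t\ge t_0}|z(t)|^2\le c_0|x_0|^2$ for all $k\in S$.
\end{itemize}
\end{definition}

\begin{rem}
By \textbf{H2)}, switching $u_1$ off after time $\tau$ makes all later terms of the payoff nonnegative. A bound for all attacks therefore bounds all partial sums for every adapted $u_1$. Feedbacks of player 1 are covered too, since against a fixed $\sigma$ they generate adapted processes. If $Q^k=Q-\gamma_k^2\Delta$ with $Q\ge0$, solvability means that one controller gives mean square stability and an attenuation level below $\gamma_k$ under each law $k\in S$, with a uniform margin. Stabilizability is solvability for the system with $u_1$ removed.
\end{rem}

\subsection{The convexified Riccati equation}

Let $H$ be a symmetric matrix acting on $z$, with blocks $H_{11},H_{12},H_{22}$ for the variables $u_1,u_2$. We call $H$ \emph{admissible} if
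\[
H_{22}>0,\qquad H_{11}-H_{12}H_{22}^{-1}H_{12}^\top<0.
\]
In that case we define the symmetric matrix $\mathcal R[H]$ by $x^\top\mathcal R[H]x=\max_{u_1}\min_{u_2}z^\top Hz$. For a known type $k$, the Riccati equation of \cite{AD} reads
\begin{equation}\label{ric}
\begin{aligned}
X(t,i)&=\mathcal R\big[Q^k(t,i)+\Pi^k[X(t+1)](t,i)\big],\\
\Pi^k[X](t,i)&=\sum_{j,w}p^k_t(i,j)\nu(w)\,G(t,i,w)^\top X(j)\,G(t,i,w).
\end{aligned}
\end{equation}
The sign conditions of \cite{AD} for the full information game say that the matrix in brackets is admissible, uniformly in $t$. A solution is \emph{stabilizing} if the feedback $u=Fx$ that attains the max-min makes \eqref{sys} exponentially stable in mean square from every initial mode.

Now fix $S\subset\K$ and $\eps\ge0$. For a mass $\pi$ on $S$ and given $(t,i)$, put
\[
Q_\eps(t,i,\pi)=\sum_k\pi(k)\big(Q^k(t,i)+\eps I\big),\qquad \pi_{jw}(k)=\pi(k)\,p^k_t(i,j)\,\nu(w).
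\]

\begin{definition}\label{D2}
Let $\mathcal C^\eps_\tau(\tau+1,i)$ be the set of all pairs $(\pi,0)$, where $\pi$ is a mass on $S$. For $t\le\tau$, let $\mathcal C^\eps_\tau(t,i)$ be the set of all finite sums, the empty sum included, of pairs $(\pi,\mathcal R[H])$ with $\pi\ne0$ and
\begin{equation}\label{conv}
H=Q_\eps(t,i,\pi)+\sum_{j,w}G(t,i,w)^\top X_{jw}\,G(t,i,w),\qquad (\pi_{jw},X_{jw})\in\mathcal C^\eps_\tau(t+1,j).
\end{equation}
The recursion is \emph{well defined} on $[t,\tau]$ if every matrix $H$ met on this interval is admissible. It is \emph{bounded by $c$} on $[t,\tau]$ if, in addition, $X\le c|\pi|I$ for every pair $(\pi,X)$ produced.
\end{definition}

The sets $\mathcal C^\eps_\tau(t,i)$ are convex cones. If $S$ has one element and $\eps=0$, they are the rays spanned by $(1,X_\tau(t,i))$, where $X_\tau$ solves \eqref{ric} with $X_\tau(\tau+1,\cdot)=0$. The stabilizing solution is obtained in \cite{AD} as the limit of these $X_\tau$.

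\section{Existence conditions}

\subsection{Preliminary remarks}

We first unfold the recursion \eqref{conv}. A \emph{signal forest} with horizon $\tau$ is a finite rooted forest with the following structure. Each node $v$ has a time $t\le\tau$, a mode $i$ and a nonzero mass $\pi_v$, and all roots have the same time and mode. The nodes of time $\tau$ are leaves. A node of time $t<\tau$ has children $v'$ of time $t+1$. Each child carries a label $(j,w)$, where $j$ is its mode, and the masses of the children labelled $(j,w)$ add up to $(\pi_v)_{jw}$. In particular,
\begin{equation}\label{mart}
\sum_{v'}\pi_{v'}=\pi_v .
\end{equation}
Children with the same label represent different signals sent by player 1. The labels on the path to $v$ determine a history $h_v$.

Write $G_{v'}=G(t,i,w)$ and $Q_\eps(v)=Q_\eps(t,i,\pi_v)$. For a family of symmetric matrices $Y=(Y_v)$ put $\Pi_v[Y]=\sum_{v'}G_{v'}^\top Y_{v'}G_{v'}$, which is zero at a leaf. The Riccati equation of the forest is
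\begin{equation}\label{tree}
X_v=\mathcal R[H_v],\qquad H_v=Q_\eps(v)+\Pi_v[X].
\end{equation}
By induction, the elements of $\mathcal C^\eps_\tau(t,i)$ are exactly the sums of $(\pi_v,X_v)$ over the roots of forests that start at $(t,i)$. Taking $u_1=0$ shows that $X_v\ge\rho|\pi_v|I$. Thus $(H_v)_{22}>0$ as soon as \eqref{tree} is solved at the children of $v$.

We write $H\lhd Y$ if for every $(x,u_1)$ there is $u_2$ with $z^\top Hz\le x^\top Yx$. This relation persists when $H$ decreases or $Y$ increases, and $H\lhd\mathcal R[H]$ for admissible $H$.

\begin{lem}\label{L1}
Fix initial data, $\eps\ge0$, a function $b:S\to\R$ and functions $d^k_t(h_t)\ge0$. On a signal forest put $d_v=\sum_k\pi_v(k)d^k_t(h_v)$. Assume that every signal forest with masses on $S$ that starts at $(t_0,i_0)$ carries symmetric matrices $Y_v$ such that
\begin{equation}\label{super}
Q_\eps(v)-d_v\Delta+\Pi_v[Y]\lhd Y_v\ \text{ for all }v,\qquad
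\sum_{\rm roots}x_0^\top Y_vx_0\le\sum_{\rm roots}\sum_k\pi_v(k)b(k).
\end{equation}
Then one strategy satisfies $J^k_\eps(u_1,\sigma)\le b(k)+\E^k\sum_td^k_t|u_1(t)|^2$ for all $k\in S$ and all attacks.
\end{lem}

\begin{proof}
We check the hypothesis of Lemma \ref{LA} in Appendix A. Take a plan $\psi=\{(\lambda_q,k_q,u^q_1)\}$ with horizon $\tau$, as defined there. Its situations $v=(h_t,u_1(t_0),\dots,u_1(t))$ of positive probability form a signal forest. Here $\pi_v(k)$ is the sum of $\lambda_q\PP^k(h_t)$ over those $q$ for which $k_q=k$ and $u_1^q$ makes the listed moves along $h_t$.

Each node has a definite move $u_1(v)$, and a strategy chooses $u_2$ at each node. The payoff of the plan is $\sum_vz_v^\top Q_\eps(v)z_v$, where $x_v=x_0$ at the roots and $x_{v'}=G_{v'}z_v$. Starting at the roots, choose $u_2$ as provided by \eqref{super}. Adding the inequalities over all nodes gives
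\[
\sum_vz_v^\top Q_\eps(v)z_v\le\sum_{\rm roots}x_0^\top Y_vx_0+\sum_vd_v|u_1(v)|^2
\le\sum_q\lambda_q\Big(b(k_q)+\E^{k_q}\sum_td^{k_q}_t|u^q_1(t)|^2\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{L2}
Take a signal forest that starts at $(t_0,i_0)$, whose root masses add up to $\pi$. Prescribe at each node a move $u_1$ as a function of the state. Then player 1 has a randomized, type dependent play with the following property. Against each strategy $\sigma$ it is a finite mixture of attacks, and the sum over $k$ of $\pi(k)$ times the expected payoff of type $k$ is at least
\[
\sum_vz_v^\top Q_\eps(v)z_v .
\]
Here $x_v=x_0$ at the roots, $x_{v'}=G_{v'}z_v$, the move $u_1(v)$ is the prescribed one, and $u_2(v)$ is the reply of $\sigma$.
\end{lem}

\begin{proof}
Type $k$ draws a root $v$ with probability $\pi_v(k)/\pi(k)$. At a node $v$ it makes the prescribed move and observes the outcome $(j,w)$. It then draws a child $v'$ with this label, with probability $\pi_{v'}(k)/(\pi_v)_{jw}(k)$. After the horizon it plays zero. Node $v$ is reached with probability $\pi_v(k)/\pi(k)$, and $z_v$ depends only on $\sigma$ and the path to $v$. The terms after the horizon are nonnegative. Making all draws in advance gives a finite mixture of attacks.
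\end{proof}

Suppose that \eqref{tree} is solved on the subtree of $v$ and that the maximizing move is prescribed at each of its nodes $y$. Then $z_y^\top H_yz_y\ge x_y^\top X_yx_y$ whatever $u_2$ is. Adding these inequalities gives
\begin{equation}\label{low}
\sum_{y\ \text{in the subtree of}\ v}z_y^\top Q_\eps(y)z_y\ge x_v^\top X_vx_v .
\end{equation}

\subsection{Main results}

\begin{thm}\label{T1}
Assume \textbf{H1)} and \textbf{H2)}, and let $S\subset\K$. The following are equivalent:
\begin{itemize}
\item[i)] $S$ is solvable;
\item[ii)] there are $\eps_0,c>0$ such that, for every $\eps\in[0,\eps_0]$, the recursion \eqref{conv} is well defined and bounded by $c$ on all intervals $[t,\tau]$;
\item[iii)] there are $\eps,c>0$ and an integer $T\ge4gc^2/(\rho\eps)$ such that the recursion \eqref{conv} is well defined and bounded by $c$ on all intervals with $\tau-t\le2T$.
\end{itemize}
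If these hold, fix initial data and put $\mathcal C=\bigcup_{\tau\ge t_0}\mathcal C^0_\tau(t_0,i_0)$. Then:
\begin{itemize}
\item[iv)] for $b:S\to\R$, some strategy satisfies $J^k_0\le b(k)$ for all $k\in S$ and all attacks if and only if $x_0^\top Xx_0\le\sum_k\pi(k)b(k)$ for all $(\pi,X)\in\mathcal C$;
\item[v)] if the type is drawn from a finitely supported probability $\pi$ on $S$ and told to player 1 only, the game with payoff $J_0^k$ has the value
\[
V(\pi)=\sup\{x_0^\top Xx_0:(\pi,X)\in\mathcal C\}.
\]
Player 2 can hold the expected payoff to $V(\pi)$, and player 1 can secure any smaller amount by a randomized state feedback.
\end{itemize}
\end{thm}

The proof uses a patching lemma, which is also the key to Section 4. Suppose that a signal forest carries finitely many families $Y^a$ with
\[
\rho|\pi_v|I\le Y^a_v\le\beta|\pi_v|I .
\]
For a probability vector $s=(s^a)$ put $Y_v(s)=\big(\sum_as^a(Y_v^a)^{-1}\big)^{-1}$. This matrix obeys the same two bounds.

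\begin{lem}\label{L3}
Let probability vectors $s_v$ be given, and put $Y_v=Y_v(s_v)$. Assume that at a node $v$:
\begin{itemize}
\item[a)] $\Phi_v$ is a symmetric matrix, nonnegative on $\{u_1=0\}$, and $\Phi_v+\Pi_v[Y^a]\lhd Y^a_v$ whenever $s^a_v>0$;
\item[b)] there are probability vectors $\tilde s_{v'}$ with $Y_{v'}(s_{v'})\le Y_{v'}(\tilde s_{v'})$ and $\sum_{v'}|\pi_{v'}|\,\|\tilde s_{v'}-s_v\|_1\le\eta|\pi_v|$.
\end{itemize}
Then $\Phi_v-g\beta^2\rho^{-1}\eta\,|\pi_v|I+\Pi_v[Y]\lhd Y_v$.
\end{lem}

\begin{proof}
Write $s=s_v$; all sums run over the indices with $s^a>0$. At every node $y$ we have
\begin{equation}\label{var}
x^\top Y_y(s)x=\min\Big\{\sum_as^a\,x_a^\top Y^a_yx_a:\ \sum_as^ax_a=x\Big\},
\end{equation}
with the minimum at $x_a=(Y_y^a)^{-1}Y_y(s)x$. Given $(x,u_1)$, take the optimal $x_a$ at $y=v$. Use a) to complete each $(x_a,u_1)$ to a vector $z_a$, and put $z=\sum_as^az_a$.

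The vectors $z_a-z$ have zero $u_1$-component, so $z^\top\Phi_vz\le\sum_as^az_a^\top\Phi_vz_a$. Applying \eqref{var} at each child, with $G_{v'}z=\sum_a s^aG_{v'}z_a$, we obtain
\[
z^\top\Big(\Phi_v+\sum_{v'}G_{v'}^\top Y_{v'}(s)G_{v'}\Big)z\le\sum_as^az_a^\top\big(\Phi_v+\Pi_v[Y^a]\big)z_a\le\sum_as^ax_a^\top Y^a_vx_a=x^\top Y_vx .
\]
The identity $Y(\tilde s)-Y(s)=Y(\tilde s)\big(Y(s)^{-1}-Y(\tilde s)^{-1}\big)Y(s)$ gives
\[
Y_{v'}\le Y_{v'}(\tilde s_{v'})\le Y_{v'}(s)+\beta^2\rho^{-1}|\pi_{v'}|\,\|\tilde s_{v'}-s\|_1I .
\]
The conclusion follows from b) and $\|G_{v'}\|^2\le g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
i) $\Rightarrow$ ii). Let $2\eps_0$ and $c$ be the constants of Definition \ref{D1} a), and let $0\le\eps\le\eps_0$. Take a tree with root $v$ at $(t,i)$, and assume by induction that \eqref{tree} is solved below $v$. Fix $(x,u_1)$, and let $\sigma$ be the strategy of Definition \ref{D1} for the initial data $(t,i,x)$. Prescribe the move $u_1$ at $v$ and the maximizing moves below $v$. Lemma \ref{L2}, applied with $2\eps_0$, and \eqref{low} give
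\[
c|\pi_v||x|^2\ge\sum_yz_y^\top Q_{2\eps_0}(y)z_y\ge z_v^\top H_vz_v+\eps_0|\pi_v||u_1|^2\ge\min_{u_2}z^\top H_vz+\eps_0|\pi_v||u_1|^2 .
\]
Taking $x=0$ shows that $H_v$ is admissible. Maximizing over $u_1$ then gives $X_v\le c|\pi_v|I$.

ii) $\Rightarrow$ iii) is immediate.

iii) $\Rightarrow$ i). Take a signal forest with horizon $\tau$. For an integer $a\ge0$ put $\tau_a=\min\{\tau,(a+1)T\}$. At the nodes with $(a-1)T\le t\le\tau_a$, let $Y^a$ be the solution of \eqref{tree} for the forest cut at time $\tau_a$. At the other nodes put $Y^a_v=c|\pi_v|I$. By iii), these families obey the bounds above with $\beta=c$.

Put $s^a_v=\max\{0,1-|t-aT|/T\}$; only finitely many $a$ occur. If $s_v^a>0$, then $Y^a$ satisfies \eqref{tree} at $v$ in the uncut forest. Also $\|s_{v'}-s_v\|_1=2/T$. Apply Lemma \ref{L3} with $\Phi_v=Q_\eps(v)$, $\tilde s=s$ and $\eta=2/T$. Since $2gc^2/(\rho T)\le\eps/2$, we get
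\[
Q_{\eps/2}(v)+\Pi_v[Y]\lhd Y_v,\qquad Y_v\le c|\pi_v|I .
\]
Lemma \ref{L1} with $b=c|x_0|^2$ and $d=0$ gives i).

iv) Sufficiency is Lemma \ref{L1} with $Y=X$. Necessity is Lemma \ref{L2} together with \eqref{low}.

v) By Lemma \ref{L2} and \eqref{low}, player 1 secures $x_0^\top Xx_0$ for each $(\pi,X)\in\mathcal C$. For the other half we may take $S$ to be the support of $\pi$. Let $V_\tau$ be defined like $V$, using $\mathcal C^0_\tau(t_0,i_0)$. It is concave and positively homogeneous on $[0,\infty)^S$. Adding a level to a forest can only increase the solution of \eqref{tree}, so $V_\tau$ increases to $V$. Thus $V$ is concave and homogeneous, and it is finite by ii). It has a supergradient $b$ at the interior point $\pi$. By homogeneity, $V(\pi')\le\sum_k\pi'(k)b(k)$ for all $\pi'$, with equality at $\pi$. Now apply iv).
\end{proof}

\begin{rem}
Let $S$ be finite and solvable, and let the matrices $P_t^k$, $k\in S$, have the same zero entries. Then a memory of $|S|$ real numbers suffices. Indeed, let $\mathcal B(t,i,x)$ be the closed convex set of vectors $b$ described in iv). If $b\in\mathcal B(t,i,x)$ and $u_1$ is played, a strategy that guarantees $b$ supplies a reply $u_2$. Its continuations supply vectors $b_{jw}\in\mathcal B(t+1,j,G(t,i,w)z)$, for the outcomes of positive probability, such that
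\[
z^\top Q^k(t,i)z+\sum_{j,w}p^k_t(i,j)\nu(w)b_{jw}(k)\le b(k),\qquad k\in S .
\]
The vectors in $\mathcal B$ are nonnegative, so solving this convex feasibility problem at every step guarantees $b$.
\end{rem}

\begin{cor}\label{C1}
Assume that $G,\nu,Q$ are rational and time-invariant, and that $Q^k=Q-\gamma^2\Delta$. Let $\K$ be either a finite set of rational transition matrices, or the set of all sequences with values in a polytope of transition matrices with rational vertices. If $\K$ is stabilizable, then $\gamma_*=\inf\{\gamma\ge0:\K\text{ is solvable}\}$ is finite and can be computed to any prescribed accuracy.
\end{cor}

\begin{proof}
Finiteness follows from Theorem \ref{T2} below, with the single list $S_1=\emptyset$. A truncated payoff is affine in each $P_t$, so in the second case we may keep only the sequences of vertices. In both cases only finitely many types differ on an interval of given length, and the position of the interval does not matter. By Carath\'eodory's theorem, the sums in Definition \ref{D2} may be given a bounded number of terms. Being well defined, or bounded by $c$, on intervals of a given length is therefore a first order statement about real numbers. It is decidable by \cite{Ta}.

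Run two tests over all rational $\gamma,\eps,c$ and all lengths. If iii) of Theorem \ref{T1} holds, then $\gamma\ge\gamma_*$, and this test succeeds for every $\gamma>\gamma_*$. If the recursion with $\eps=0$ fails to be well defined, then $\gamma\le\gamma_*$. It remains to see that this second test succeeds for every $\gamma<\gamma_*$.

Suppose that it never succeeds at $\gamma$. By Lemma \ref{L1}, from the zero state there are str 
ategies with $J_0^k\le0$ at level $\gamma$. Let $\gamma'>\gamma$. By \textbf{H2)}, the matrix $\delta(Q-\gamma^2\Delta)+(\gamma'^2-\gamma^2)\Delta$ is positive definite for small $\delta>0$. Hence $Q-\gamma'^2\Delta+\eps I\le(1+\delta)(Q-\gamma^2\Delta)$ for some $\eps>0$. Lemma \ref{LB} shows that $\K$ is solvable at level $\gamma'$. Thus $\gamma\ge\gamma_*$.
\end{proof}

\section{The price of a wrong guess}

In this section $\K$ need not be solvable. Player 2 keeps a running guess of a solvable list that contains the true type.

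\begin{thm}\label{T2}
Assume that:
\begin{itemize}
\item[a)] \textbf{H1)} and \textbf{H2)} hold, and $\K$ is stabilizable;
\item[b)] $S_1,\dots,S_L$ are solvable subsets of $\K$, possibly empty.
\end{itemize}
Then there are $\eps,C>0$ with the following property. Take any initial data, and any rule that selects $\hat S_t\in\{S_1,\dots,S_L\}$ as a function of $h_t$. Then one strategy satisfies
\begin{equation}\label{price}
J^k_\eps(u_1,\sigma)\le C|x_0|^2+C\,\E^k\sum_{t\ge t_0}\mathbf 1\{k\notin\hat S_t\}\,|u_1(t)|^2
\end{equation}
for all $k\in\K$ and all attacks.
\end{thm}

\begin{proof}
By Theorem \ref{T1}, there are $\eps>0$ and $c\ge\rho$ such that the recursion for each $S_l$, with parameter $4\eps$, is bounded by $c$. Fix a signal forest with masses on $\K$. Put
\[
\alpha^l_v=\frac{\pi_v(\K\setminus S_l)}{|\pi_v|},\qquad d_v=\Gamma\,\pi_v\big(\K\setminus\hat S_t(h_v)\big),\qquad\Phi_v=Q_{2\eps}(v)-d_v\Delta,
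\]
where $\Gamma$ is chosen below. Note that $d_v\ge\Gamma|\pi_v|\min_l\alpha_v^l$. No constant below depends on the forest or on the rule. We build one family of matrices for each list and one more for the nodes where no list fits, and then patch them.

\medskip\noindent\emph{Step 1: the family attached to a list.}
Restrict all masses to $S_l$ and delete the nodes of zero mass. What remains is a signal forest. Let $X^l$ solve \eqref{tree} on it with parameter $4\eps$, and put $X^l_v=0$ at the deleted nodes. Define
\[
Y^l_v=X^l_v+\rho\,\alpha^l_v|\pi_v|I,\qquad\text{so that}\qquad\rho|\pi_v|I\le Y^l_v\le c|\pi_v|I .
\]
Let $\alpha_0=2\eps/(\mu+g\rho+4\eps)$, which is less than $1$. Suppose that $\alpha=\alpha^l_v\le\alpha_0$, and let $H^l_v$ be the matrix in \eqref{tree} for the restricted forest. By \eqref{mart},
\[
Q_{2\eps}(v)+\Pi_v[Y^l]-H^l_v\le\big(\mu\alpha+g\rho\alpha+2\eps-4\eps(1-\alpha)\big)|\pi_v|I\le0 .
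\]
Since $H_v^l\lhd X_v^l\le Y^l_v$, we conclude that
\begin{equation}\label{s1}
\Phi_v+\Pi_v[Y^l]\lhd Y^l_v\qquad\text{if }\alpha^l_v\le\alpha_0 .
\end{equation}

\medskip\noindent\emph{Step 2: the family attached to stabilization.}
Write $z_0=(x,0,u_2)$ and define $X^0$ by
\[
x^\top X^0_vx=\min_{u_2}\big\{|\pi_v||z_0|^2+z_0^\top\Pi_v[X^0]z_0\big\}.
\]
This is the least value of $\sum_y|\pi_y||z_y|^2$ on the subtree of $v$ when $u_1=0$. The control of Definition \ref{D1} b), which ignores the signals, is one candidate. Hence $|\pi_v|I\le X^0_v\le c_0|\pi_v|I$, and $0\le\Pi_v[X^0]\le gc_0|\pi_v|I$. For $z=z_0+(0,u_1,0)$ it follows that
\[
z^\top\Pi_v[X^0]z\le z_0^\top\Pi_v[X^0]z_0+\tfrac12|\pi_v||z_0|^2+3g^2c_0^2|\pi_v||u_1|^2 .
\]
Put $\Lambda=\max\{c,2\mu+4\eps\}$, $Y^0=\Lambda X^0$ and $\Gamma_0=4\Lambda g^2c_0^2$. We have $Q_{2\eps}(v)\le\frac12\Lambda|\pi_v|I$. With the minimizing $u_2$ we therefore get
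\[
z^\top\big(Q_{2\eps}(v)+\Pi_v[Y^0]\big)z\le x^\top Y^0_vx+\Gamma_0|\pi_v||u_1|^2 .
\]
Thus
\begin{equation}\label{s2}
\Phi_v+\Pi_v[Y^0]\lhd Y^0_v\qquad\text{if }d_v\ge\Gamma_0|\pi_v| .
\end{equation}
Moreover $Y^l_v\le Y^0_v\le\beta|\pi_v|I$ for all $l$, where $\beta=\Lambda c_0$.

\medskip\noindent\emph{Step 3: the patching weights.}
Put
\[
\Theta=\frac{2Lg\beta^2}{\rho\eps},\qquad\alpha_1=\alpha_0e^{-\Theta},\qquad\Gamma=\frac{\Gamma_0}{\alpha_1}.
\]
Let $\varphi(\alpha)$ be $1$ for $\alpha\le\alpha_1$, be $\Theta^{-1}\log(\alpha_0/\alpha)$ on $[\alpha_1,\alpha_0]$, and be $0$ for $\alpha\ge\alpha_0$. We construct probability vectors $s_v=(s^0_v,\dots,s^L_v)$ such that
\begin{equation}\label{inv}
s^l_v\le\varphi(\alpha^l_v)\ \text{ for }l\ge1,\qquad s^0_v=0\ \text{ if }\min_l\alpha^l_v\le\alpha_1 .
\end{equation}
Each vector is defined in two stages. At a root put $\tilde s=(1,0,\dots,0)$. At a child $v'$ of $v$ put $\tilde s^l_{v'}=\min\{s^l_v,\varphi(\alpha^l_{v'})\}$ for $l\ge1$, and give the remaining weight to the index $0$. In the second stage, if some $l$ has $\alpha^l\le\alpha_1$ at the node, transfer all the weight of the index $0$ to one such $l$; otherwise change nothing. The result is $s$, and it satisfies \eqref{inv}. Since $Y^l\le Y^0$, the second stage can only decrease the harmonic mean, so $Y_{v'}(s_{v'})\le Y_{v'}(\tilde s_{v'})$.

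The first stage moves little weight on average. For all $\alpha,\alpha'\ge0$,
\[
\big(\varphi(\alpha)-\varphi(\alpha')\big)^+\le\frac1\Theta\log^+\frac{\alpha'}{\max\{\alpha,\alpha_1\}}\le\frac{\alpha'}{\Theta\max\{\alpha,\alpha_1\}} .
\]
If $v$ is not a leaf, \eqref{mart} gives $\sum_{v'}|\pi_{v'}|\alpha^l_{v'}=|\pi_v|\alpha^l_v$. Together with \eqref{inv} this yields
\[
\sum_{v'}|\pi_{v'}|\,\|\tilde s_{v'}-s_v\|_1\le2\sum_{l=1}^L\sum_{v'}|\pi_{v'}|\big(\varphi(\alpha^l_v)-\varphi(\alpha^l_{v'})\big)^+\le\frac{2L}\Theta|\pi_v| .
\]

\medskip\noindent\emph{Step 4: conclusion.}
If $s^l_v>0$ with $l\ge1$, then $\alpha^l_v<\alpha_0$ and \eqref{s1} applies. If $s^0_v>0$, then $d_v\ge\Gamma\alpha_1|\pi_v|=\Gamma_0|\pi_v|$ and \eqref{s2} applies. Lemma \ref{L3} with $\eta=2L/\Theta$ gives
\[
Q_\eps(v)-d_v\Delta+\Pi_v[Y]\lhd Y_v,\qquad Y_v\le\beta|\pi_v|I .
\]
Apply Lemma \ref{L1} with $b=\beta|x_0|^2$ and $d^k_t=\Gamma\mathbf 1\{k\notin\hat S_t\}$. This proves \eqref{price} with $C=\max\{\beta,\Gamma\}$.
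\end{proof}

\section{The learning threshold}

\subsection{The main result}

In this section we add the following assumption.
\begin{itemize}
\item[\textbf{H3)}] The matrices $G$, $Q^k$ and $P^k$ do not depend on $t$. There are a strongly connected directed graph $\mathcal E\subset\mathfrak N\times\mathfrak N$ and $p_0>0$ such that, for all $k$, $p^k(i,j)\ge p_0$ on $\mathcal E$ and $p^k(i,j)=0$ off $\mathcal E$.
\end{itemize}

\begin{definition}\label{D3}
Let $\kappa\ge0$. The game is \emph{learnable at rate $\kappa$} if, for all initial data with $t_0=0$, there are $\eps>0$, $C<\infty$ and a strategy such that $J^k_\eps(u_1,\sigma)\le C$ for all $k\in\K$ and all attacks with $|u_1(t)|\le e^{\kappa t}$ for every $t$.
\end{definition}

For a probability $\xi$ on $\mathcal E$ put $\xi(i)=\sum_j\xi(i,j)$ and
\[
D(\xi\|k)=\sum_{(i,j)\in\mathcal E}\xi(i,j)\log\frac{\xi(i,j)}{\xi(i)\,p^k(i,j)},
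\]
where terms with $\xi(i,j)=0$ are zero. By \textbf{H3)}, the functions $D(\cdot\|k)$ are equicontinuous. Let $\mathcal M$ be the set of those $\xi$ whose two marginals agree. The \emph{Chernoff radius} of a nonempty set $S$, and the threshold, are
\[
\mathcal I(S)=\min_{\xi\in\mathcal M}\ \sup_{k\in S}D(\xi\|k),\qquad
\mathcal I_*=\inf\{\mathcal I(S):S\subset\K\text{ is not solvable}\},
\]
with $\inf\emptyset=+\infty$. The sets that enter the last infimum are characterized by Theorem \ref{T1}.

\begin{thm}\label{T3}
Assume \textbf{H1)}--\textbf{H3)}, and let $\kappa\ge0$.
\begin{itemize}
\item[i)] If $\K$ is stabilizable and $2\kappa<\mathcal I_*$, the game is learnable at rate $\kappa$.
\item[ii)] If the game is learnable at rate $\kappa$, then $\K$ is stabilizable and $2\kappa\le\mathcal I_*$.
\end{itemize}
\end{thm}

\begin{proof}
i) Choose $R$ and $\delta>0$ with $2\kappa+\delta<R<\mathcal I_*$. Choose $\zeta>0$ so that $\|\xi-\xi'\|_1\le2\zeta$ implies $|D(\xi\|k)-D(\xi'\|k)|\le\delta$ for all $k$. Let $\xi_1,\dots,\xi_L\in\mathcal M$ be a $\zeta$-net of $\mathcal M$. The lists
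\[
S_l=\{k:D(\xi_l\|k)\le R\}
\]
are solvable by the definition of $\mathcal I_*$.

Let $\hat\xi_t$ be the empirical law of the first $t$ transitions. Let $\hat S_t$ be the list of a net point nearest to $\hat\xi_t$, with $\hat S_0$ arbitrary. Any path in $\mathcal E$ can be closed by at most $N$ further edges, so $\hat\xi_t$ lies within $2N/t$ of $\mathcal M$. For $t\ge2N/\zeta$, the event $k\notin\hat S_t$ therefore implies $D(\hat\xi_t\|k)>R-\delta$.

Consider a path with empirical law $\xi$. Its $\PP^k$-probability is $e^{-tD(\xi\|k)}$ times its probability under a chain with transitions $\xi(i,j)/\xi(i)$. Hence $\PP^k(\hat\xi_t=\xi)\le e^{-tD(\xi\|k)}$. There are at most $(t+1)^{N^2}$ possible values of $\hat\xi_t$, so
\[
\PP^k(k\notin\hat S_t)\le(t+1)^{N^2}e^{-(R-\delta)t}\qquad(t\ge2N/\zeta).
\]
The series $\sum_te^{2\kappa t}\PP^k(k\notin\hat S_t)$ is thus bounded uniformly in $k$, and Theorem \ref{T2} gives i).

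\medskip
ii) Take $u_1=0$. For each initial mode and each basis vector of $\R^n$, Definition \ref{D3} gives an adapted control with $\sup_k\E^k\sum_t|z(t)|^2<\infty$. Linear combinations of these controls show that $\K$ is stabilizable.

Now suppose that $S$ is not solvable and $\mathcal I(S)<R<2\kappa$. Fix a mode $i_0$, and let $\eps,C,\sigma$ be given by Definition \ref{D3} for the initial data $(0,i_0,0)$. We derive a contradiction in three steps.

\medskip\noindent\emph{Step 1: a plan that is profitable from every state.}
By Lemma \ref{LB}, there is a mode $i_*$ such that no strategy starting from $(0,i_*,0)$ achieves $J^k_\eps\le0$ for all $k\in S$ and all attacks. By Lemma \ref{LA}, there is a plan $\psi=\{(\lambda_q,k_q,u_1^q)\}$, with all $k_q\in S$, whose payoff from the zero state is at least some $\delta>0$ against every strategy. After scaling, $\sum_q\lambda_q=1$ and $|u^q_1|\le1$.

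Let $a>0$, and let $\sigma'$ be any strategy that starts in mode $i_*$ from any state. For an attack $u_1$, let $z^\pm$ be the trajectories of $\sigma'$ against $\pm au_1$. Then $\bar z=(z^+-z^-)/(2a)$ is the trajectory, from the zero state and against $u_1$, of the strategy
\[
u_1\mapsto\frac{\sigma'(au_1)-\sigma'(-au_1)}{2a}.
\]
Every quadratic form $f$ satisfies
\[
\tfrac12\big(f(z^+)+f(z^-)\big)=a^2f(\bar z)+f\big(\tfrac12(z^++z^-)\big).
\]
For the running cost the last term is nonnegative, because its argument has zero $u_1$-component. Hence the plan $\psi$, with its attacks multiplied by $a$ and by a fair random sign, earns at least $a^2\delta$ against $\sigma'$.

\medskip\noindent\emph{Step 2: waiting for a misleading history.}
Fix $t$. For each mode path $h=(\theta_0,\dots,\theta_t)$ in $\mathcal E$ from $i_0$ to $i_*$, put $\omega(h)=\min_q\PP^{k_q}(h)$. Draw $q$ with probability $\lambda_q$, and let type $k_q$ play as follows. It plays zero before time $t$. If the mode path is then $h$, it launches the time shift of $\pm e^{\kappa t}u_1^q$ with probability $\omega(h)/\PP^{k_q}(h)$, with a fair random sign. In all other cases it plays zero forever. This is a finite mixture of permitted attacks, so its expected payoff against $\sigma$ is at most $C$.

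The probability that $q$ is drawn, $h$ occurs and the attack is launched is $\lambda_q\omega(h)$. So, given $h$, the past noise and the launch, the index $q$ still has the law $(\lambda_q)$. The state at time $t$ and the continuation of $\sigma$ depend neither on $q$ nor on the sign. Step 1 therefore applies with $a=e^{\kappa t}$. All other terms of the payoff have $u_1=0$ and are nonnegative. Consequently
\begin{equation}\label{overlap}
C\ge\delta\,e^{2\kappa t}\sum_h\omega(h)\qquad\text{for every }t .
\end{equation}

\medskip\noindent\emph{Step 3: misleading histories are frequent enough.}
Measures of full support are dense in $\mathcal M$, as $\mathcal E$ is strongly connected. So there is $\xi\in\mathcal M$ of full support with $D(\xi\|k_q)<R$ for all $q$. Let $\tilde\PP$ be the law of the irreducible chain with transitions $\xi(i,j)/\xi(i)$, started at $i_0$. By the ergodic theorem, $\tilde\PP$-almost surely,
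\[
\frac1t\log\frac{\PP^{k_q}(\theta_0,\dots,\theta_t)}{\tilde\PP(\theta_0,\dots,\theta_t)}\longrightarrow-D(\xi\|k_q)>-R .
\]
Also $\limsup_t\tilde\PP(\theta_t=i_*)\ge\xi(i_*)>0$. Hence $\sum_h\omega(h)\ge\frac12\xi(i_*)e^{-Rt}$ for infinitely many $t$. Since $R<2\kappa$, this contradicts \eqref{overlap}.
\end{proof}

\subsection{The two extreme regimes and an example}

\begin{cor}\label{C2}
Assume \textbf{H1)}--\textbf{H3)}.
\begin{itemize}
\item[i)] If $2\kappa>\mathcal I(\K)$, the game is learnable at rate $\kappa$ if and only if $\K$ is solvable.
\item[ii)] Assume further that:
\begin{itemize}
\item[a)] $\K$ is a compact metric space, $k\mapsto(P^k,Q^k)$ is continuous, and $k\mapsto P^k$ is injective;
\item[b)] $\K$ is stabilizable;
\item[c)] for each $k$, equation \eqref{ric} has a constant, positive semidefinite and stabilizing solution that satisfies the sign conditions.
\end{itemize}
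Then $\mathcal I_*>0$. The game is thus learnable at all sufficiently small rates, and in particular against bounded opponents.
\end{itemize}
\end{cor}

Sufficient conditions for c) are given in \cite[Sections 3 and 4]{AD}.

\begin{proof}
i) A solvable family is learnable at every rate. If $\K$ is not solvable, then $\mathcal I_*\le\mathcal I(\K)<2\kappa$, and Theorem \ref{T3} ii) applies.

ii) We first show that each type $k$ has a solvable neighborhood. Let $X_s$ be the solution in c), with feedback gain $F$, and let $F_1$ be the part of $F$ that gives $u_1$. Let $u_2$ minimize $z^\top(Q^k+\Pi^k[X_s])z$, and put $y=u_1-F_1x$. Then $z$ is the sum of $(x,Fx)$ and a linear function of $y$. For some $\delta>0$,
\[
z^\top(Q^k+\Pi^k[X_s])z\le x^\top X_sx-\delta|y|^2 .
\]
Let $x^\top Z(i)x$ be the expected value of $\sum_t|x(t)|^2$ for the closed loop $u=Fx$ started at $(i,x)$. It is finite because $X_s$ is stabilizing. When $y=0$ we have $z^\top\Pi^k[Z]z=x^\top Zx-|x|^2$. Hence, for some $C'$,
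\[
z^\top\Pi^k[Z]z\le x^\top Zx-\tfrac12|x|^2+C'|y|^2,\qquad|z|^2\le C'(|x|^2+|y|^2).
\]
For small $\eta>0$, the matrices $Y=X_s+\eta Z\ge0$ therefore satisfy $Q^k+2\eps I+\Pi^k[Y]\lhd Y$ with some $\eps>0$. For $k'$ in a neighborhood of $k$ we have $Q^{k'}+\Pi^{k'}[Y]\le Q^k+\Pi^k[Y]+\eps I$. On any forest with masses in this neighborhood, put $Y_v=|\pi_v|Y(i)$, where $i$ is the mode of $v$. Then $Q_\eps(v)+\Pi_v[Y]\lhd Y_v$. By Lemma \ref{L1}, the neighborhood is solvable.

Suppose now that there are sets $S_n$ that are not solvable, with $\mathcal I(S_n)\to0$. Along a subsequence, their minimizing measures converge to some $\xi\in\mathcal M$. Any limit point $k$ of a sequence $k_n\in S_n$ satisfies $D(\xi\|k)=0$, that is, $\xi(i,j)=\xi(i)p^k(i,j)$. So $\xi(\cdot)$ is the stationary law of $P^k$ and is positive. Thus $\xi$ determines $P^k$, and hence $k$. By compactness, $S_n$ eventually lies in a solvable neighborhood of $k$. This is a contradiction.
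\end{proof}

The next example has a finite positive threshold. It also shows that the convexification cannot be omitted: the Riccati equation with Bayesian updating alone gives the wrong answer.

\begin{ex}
Let $n=m_1=m_2=1$, $r=0$, $N=3$ and $\K=\{1,2\}$. The dynamics and the running costs are
\[
\begin{array}{lll}
\text{modes }i=1,2: & x(t+1)=u_1+u_2, & M(i)x^2+u_2^2-\gamma_k^2u_1^2,\\[2pt]
\text{mode }3: & x(t+1)=x+u_1, & x^2+u_2^2-2u_1^2,
\end{array}
\]
with $M(1)=\frac34$ and $M(2)=\frac74$. Modes 1 and 2 are followed by mode 3. Mode 3 is followed by modes $(1,2)$ with probabilities $(\frac34,\frac14)$ for type 1 and $(\frac14,\frac34)$ for type 2. Let $\gamma_1^2=\frac34+\delta$ and $\gamma_2^2=\frac78+\delta$, where $0<\delta<\frac1{48}$. With $u=0$ the state vanishes after two steps, so $\K$ is stabilizable.

Take a probability $\pi$ on $\K$ and suppose that no signals are sent. In modes $i=1,2$ the Riccati solution is $M(i)$. Seen from mode 3, its mean is $a=\pi(1)+\frac32\pi(2)$. So in mode 3 the solution is
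\[
X=1+\frac{2a}{2-a}=\frac{2+a}{2-a}.
\]
Admissibility in the preceding mode means that $X/(1+X)=(2+a)/4$ is less than $\sum_k\pi(k)\gamma_k^2$. This holds with margin $\delta$ for every $\pi$. In particular, each type alone has a stabilizing solution, with $X=3$ and $X=7$ respectively. Both singletons are thus solvable, by the proof of Corollary \ref{C2}.

Now take $\pi=(\frac12,\frac12)$ in mode 1, and let player 1 reveal the type on reaching mode 3. Then $X=\frac12(3+7)=5$, and $\frac56>\frac{13}{16}+\delta$. Admissibility fails, so $\K$ is not solvable.

The measures in $\mathcal M$ have $\xi(3,1)=\xi(1,3)=s/2$ and $\xi(3,2)=\xi(2,3)=(1-s)/2$. By symmetry and convexity, the minimum defining $\mathcal I(\K)$ is attained at $s=\frac12$. Therefore $\mathcal I_*=\mathcal I(\K)=\frac14\log\frac43$. The game is learnable if $e^\kappa<(4/3)^{1/8}\approx1.0366$, and it is not learnable if $e^\kappa>(4/3)^{1/8}$.
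\end{ex}

\appendix
\section{A minimax lemma}

Fix initial data, $\eps\ge0$ and $S\subset\K$. Let $J^k_{\eps,\tau}$ denote the payoff summed up to time $\tau$. A \emph{plan} with horizon $\tau$ is a finite list $\psi=\{(\lambda_q,k_q,u^q_1)\}$, where $\lambda_q>0$, $k_q\in S$, and $u_1^q$ is an attack that vanishes after $\tau$. Its payoff against $\sigma$ is $\sum_q\lambda_qJ^{k_q}_{\eps,\tau}(u_1^q,\sigma)$. The following is a minimax theorem of a classical kind \cite{Fan}.

\begin{lem}\label{LA}
Let $b(k,u_1)$ be real numbers, defined for $k\in S$ and all attacks $u_1$. Assume that for every plan the infimum of its payoff over all strategies is at most $\sum_q\lambda_qb(k_q,u_1^q)$. Then one strategy satisfies $J^k_\eps(u_1,\sigma)\le b(k,u_1)$ for all $k\in S$ and all attacks.
\end{lem}

\begin{proof}
A strategy is a point in a product of copies of $\R^{m_2}$, one for each situation $(h_t,u_1(t_0),\dots,u_1(t))$. Consider the functions
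\[
f(\sigma)=J^k_{\eps,\tau}(u_1,\sigma)-b(k,u_1),
\]
where $u_1$ vanishes after $\tau$. Each $f$ depends on finitely many coordinates, namely the situations of positive probability up to time $\tau$. Two trajectories with the same attack differ by a trajectory with $u_1=0$. So, by \textbf{H2)}, $f$ is a quadratic function of these coordinates with positive definite Hessian. Also, $f$ does not decrease when $\tau$ increases. We need a point at which all $f\le0$.

First take finitely many of these functions. We may raise their horizons to a common one. By hypothesis, each convex combination of them has infimum at most $0$. By the separation theorem, so has their maximum. That maximum is coercive in the coordinates involved, so the infimum is attained. Thus every finite subsystem is feasible.

For each coordinate on which some $f$ depends, select one such $f$. The inequality $f\le0$ confines this coordinate to a nonempty compact set. Confine all other coordinates to $\{0\}$, and let $\Omega$ be the product of these compact sets. Given a finite subsystem, add the functions selected for its finitely many coordinates, and solve the enlarged subsystem. Then move all other coordinates into their compact sets. This gives a solution of the original subsystem in $\Omega$. By Tychonoff's theorem, the closed sets $\{f\le0\}$ have a common point in $\Omega$.
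\end{proof}

\section{Reduction to the zero initial state}

\begin{lem}\label{LB}
Assume that $S$ is stabilizable. Assume also that there is $\eps>0$ such that, for every $(t_0,i_0)$, some strategy starting from $x_0=0$ satisfies $J^k_\eps\le0$ for all $k\in S$ and all attacks. Then $S$ is solvable.
\end{lem}

\begin{proof}
Add the stabilizing control for $(t_0,i_0,x_0)$ to the strategy for the zero state. The sum is a strategy. By linearity its trajectory is $z=z'+z''$. Here $z'$ is the response to the attack from the zero state, and $\E^k\sum_t|z''(t)|^2\le c_0|x_0|^2$. There is a constant $C$, depending only on $\mu$ and $\eps$, such that
\[
z^\top\big(Q^k+\tfrac\eps2I\big)z\le z'^\top(Q^k+\eps I)z'+C|z''|^2 .
\]
Summing gives $J^k_{\eps/2}\le Cc_0|x_0|^2$.
\end{proof}

\end{document}
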